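\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\q{\mathbf{q}}
\def\X{\mathbf{X}}
\def\ba{\mathbf{a}}
\def\bd{\mathbf{d}}
\def\bu{\mathbf{u}}
\def\bxi{\boldsymbol{\xi}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\J{\mathcal{J}}
\def\val{\mathrm{val}}
\def\poly{\mathrm{poly}}

\begin{document}

\title{Additive Approximation Schemes for Cardinality-Constrained Optimization by Gaussian Smoothing and Multiplier Branching}
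\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The global bounds for projected subgradient methods on exact penalized cardinality-constrained problems contain an error term that never vanishes. We give a different method with a global guarantee. Let $F$ be convex and $L$-Lipschitz, and let $F^\sigma$ be its Gaussian smoothing at a scale $\sigma\le R$. Our randomized method returns an $s$-sparse vector whose value exceeds by at most $3\sigma L$ the minimum of $F^\sigma$ over all $s$-sparse vectors of norm at most $R$. It takes time $e^{O(R^2/\sigma^2)}$ times a polynomial, for every $s$. As $R^2/(s\sigma^2)\to\infty$, the exponent is $(1+o(1))R^2/(2\sigma^2)$, and an oracle lower bound shows that the constant $1/2$ cannot be improved. For a maximum of $M$ affine functions, such as the $\ell_\infty$ exact penalty of a cardinality-constrained linear program, the error is $\epsilon LR$ in time $(5M)^{1/\epsilon^2}$ times a polynomial. This is an additive polynomial-time approximation scheme with no relaxation of the sparsity level and no condition on the constraint matrix. The order of its exponent is optimal under the randomized gap exponential time hypothesis. We also compute approximately feasible and approximately optimal points for nonconvex data that are Lipschitz in a seminorm of small Gaussian mean.
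\end{abstract}

\section{Introduction}

This paper concerns global solutions of the cardinality-constrained optimization (CCO) problem
\begin{equation}\label{Pro1}
\begin{aligned}
\min_{\x\in\R^n}~~& f(\x)\\
\mathrm{s.t.}~~& g(\x)\le 0,~h(\x)=0,\\
&\|\x\|_0\le s,
\end{aligned}
\end{equation}
with $f:\R^n\to\R$, $g:\R^n\to\R^m$, $h:\R^n\to\R^p$ and an integer $1\le s<n$. Here $\|\x\|_0$ counts the nonzero entries of $\x$. The model covers feature selection, sparse classification and portfolio selection \cite{tillmann}, and it is NP-hard already for linear data. The general constraints are often moved into the objective. One then minimizes, subject to $\|\x\|_0\le s$ alone, one of the penalty functions
\begin{equation}\label{Pro2}
\begin{aligned}
F_\tau(\x)&:=f(\x)+\tau\left(\|g^+(\x)\|_1+\|h(\x)\|_1\right),\\
G_\tau(\x)&:=f(\x)+\tau\max\left\{\|g^+(\x)\|_\infty,\|h(\x)\|_\infty\right\}.
\end{aligned}
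\end{equation}

\subsection{Literature review}

Global guarantees for CCO have come mainly from three lines of work.

\begin{itemize}
\item \textit{The first line} combines a nonsmooth objective with hard thresholding. Pan, Xie, Xiu and Tao \cite{pan} proved that $F_\tau$ is locally exact at strict local minimizers that satisfy a pseudonormality condition. By equivalence of norms, so is $G_\tau$. Sharpening \cite{liu}, they also showed that the projected subgradient method with stepsizes $\alpha_i$ satisfies
\begin{equation}\label{old}
\min_{i\le k}F_\tau(\x^i)-F_\tau(\x^*)\le
\frac{\|\x^1-\x^*\|^2+L_\tau^2\sum_{i\le k}\alpha_i^2}{2\sum_{i\le k}\alpha_i}+L_\tau\|\x^*\|
\end{equation}
when $F_\tau$ is convex and $L_\tau$-Lipschitz and $\x^*$ is an $s$-sparse minimizer. The last term does not decrease with $k$. The zero vector already has error at most $L_\tau\|\x^*\|$, so the main issue is to reduce this term.

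\item \textit{The second line} allows more than $s$ nonzeros. Under restricted strong convexity and smoothness, the best $s$-sparse value can be approached with a support that is larger by a factor depending on the condition number \cite{jain,axiotis}. Support-preserving side constraints are treated in \cite{vazelhes}. Under a small-set expansion hypothesis, the factor cannot be a sublinear power of the condition number \cite{lin}. These results do not apply to the nonsmooth functions in \eqref{Pro2}.

\item \textit{The third line} rounds a convex relaxation. For data of rank $r$, the Shapley--Folkman theorem gives solutions with $s+r+2$ nonzeros \cite{askari}. For sparse ridge regression with $r\le s$, the ratio $s/(s-r+1)$ is attainable with $s$ nonzeros \cite{yi}. Randomized rounding \cite{rt} needs no rank assumption, and it was applied to sparse problems in \cite{ssz,pilanci,xie}. For a maximum of $M$ affine functions with Lipschitz constant $L$ and $\|\x^*\|\le R$, this technique works as follows. Minimize over the $\ell_1$ ball of radius $R\sqrt s$, and round each entry smaller than $R/\sqrt s$ in magnitude to $0$ or $\pm R/\sqrt s$ without bias. Hoeffding's inequality gives the error $O(LR\sqrt{\log(2M)/s})$. When this exceeds $\epsilon LR$, one enumerates the supports. The resulting time $n^{O(\log(2M)/\epsilon^2)}$ is only quasi-polynomial.
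\end{itemize}

\textit{Can the term $L_\tau\|\x^*\|$ be reduced to an arbitrarily small fraction of itself in polynomial time, with at most $s$ nonzeros and arbitrarily many constraints? More generally, what determines the cost of global optimization under a cardinality constraint?}

\subsection{Contributions}

Let $S_R$ be the set of $s$-sparse vectors of Euclidean norm at most $R$, and let $F^\sigma(\x):=\E F(\x+\sigma\bxi)$ for a standard Gaussian vector $\bxi$. Our algorithms are randomized and take $R$ as an input. They compete with every point of $S_R$ and return points of $S_{3R}$. The results are as follows; see also Table \ref{tab}.

\begin{itemize}
\item[(1)] For every convex $L$-Lipschitz function $F$ and every $0<\sigma\le R$, we find an $s$-sparse point $\x$ with
\[
F(\x)\le\min_{\y\in S_R}F^\sigma(\y)+3\sigma L
\]
in time $e^{O(R^2/\sigma^2)}\poly(n)$ (Theorem \ref{th-main}). Thus the exponential part of the cost is controlled by how much Gaussian noise a good solution tolerates, whatever its number of nonzeros. The exponent is $(1+o(1))R^2/(2\sigma^2)$ as $R^2/(s\sigma^2)\to\infty$. For sufficiently large $s$ and $n$, no first-order method achieves a smaller leading constant (Theorem \ref{th-oracle}).

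\item[(2)] For a maximum of $M$ affine functions, we obtain the error $\epsilon LR$ in time $(5M)^{1/\epsilon^2}$ times a polynomial (Theorem \ref{th-ptas}). This answers the first question for $G_\tau$ with affine data. To our knowledge, it is the first additive polynomial-time approximation scheme for cardinality-constrained linear programs with arbitrary $s$ and arbitrarily many constraints. Inequality constraints can be met exactly under a quantitative Mangasarian--Fromovitz condition (Corollary \ref{cor-lp}).

\item[(3)] For any seminorm $\|\cdot\|_\star$ with a subgradient oracle and $\E\|\bxi\|_\star\le\omega$, we compute an $\epsilon\omega R$-net of $S_R$, made of $s$-sparse vectors, in time $2^{O(1/\epsilon^2)}\poly(n)$ (Theorem \ref{th-net}). This solves \eqref{Pro1} up to $\epsilon\omega R$ in value and in constraint violation whenever the data are $1$-Lipschitz in $\|\cdot\|_\star$. No convexity is needed.

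\item[(4)] Under the randomized gap exponential time hypothesis (Gap-ETH), the exponent $1/\epsilon^2$ in (2) has the optimal order. Under the same hypothesis, the first question has a negative answer for $F_\tau$, even with affine data, if $L_\tau$ is its least Lipschitz constant (Theorem \ref{th-eth}). For affine data the answer is positive if $L_\tau$ is the sum $\Lambda_\tau$ of the Lipschitz constants of the terms of $F_\tau$ (Corollary \ref{cor-sum}).
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Running times up to polynomial factors. All outputs are $s$-sparse, and minima are over $S_R$. The first two lower bounds assume Gap-ETH. The third counts oracle calls.}\label{tab}
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Objective & Value attained & Rounding/enumeration & This paper & Lower bound\\ \hline\hline
Max of $M$ affine & $\min F+\epsilon LR$ & $n^{O(\log(2M)/\epsilon^2)}$ & $(5M)^{1/\epsilon^2}$ & $(nM)^{\Omega(1/\epsilon^2)}$\\ \hline
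$F_\tau$, affine data & $\min F_\tau+\epsilon\Lambda_\tau R$ & $n^{O(1/\epsilon^2)}$ & $2^{O(1/\epsilon^2)}$ & $2^{\Omega(1/\epsilon^2)}$\\ \hline
Convex, Lipschitz & $\min F^\sigma+3\sigma L$ & $\binom ns$ & $e^{O(R^2/\sigma^2)}$ & $e^{\Omega(R^2/\sigma^2)}$\\ \hline
\end{tabular}
\end{table}

The method rests on one dichotomy. We optimize over random sparse vectors with independent entries, and require each entry to take large values only rarely. If this convex problem has a good solution, sampling from it does no more harm than Gaussian noise. If it has none, the Lagrange multipliers of the added constraints define a distribution on the coordinates that favors the support of every good sparse vector $\y$. We sample a coordinate, exempt it from the requirement, and repeat. Exempting coordinate $i$ costs a factor of about $e^{y_i^2/(2\sigma^2)}$ in the success probability, and these factors multiply to $e^{\|\y\|^2/(2\sigma^2)}$.

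Several ingredients come from elsewhere. The dichotomy is modeled on the duality between spread measures and fractional covers in probabilistic combinatorics \cite{talagrand,fknp}. Randomized branching is a standard tool in parameterized approximation \cite{kulik}. We also use randomized smoothing \cite{duchi}, the standard analysis of stochastic subgradient methods \cite{njls}, and accuracy certificates in the sense of \cite{nor}. Result (3) is an algorithmic version, for sparse vectors, of the dual Sudakov inequality \cite{pajor}, and it uses the Gaussian shift argument of \cite[Section 3.3]{lt}.

\subsection{Organization}

Section \ref{Section2} fixes the notation and collects probabilistic facts. Section \ref{Section3} introduces the relaxation and proves both sides of the dichotomy. Section \ref{Section4} gives the method and its global bounds. Section \ref{Section5} proves the lower bounds, and Section \ref{Section6} closes with open questions.

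\section{Preliminaries}\label{Section2}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\Gamma(\x)$ for the support of $\x$, and $t^+:=\max\{t,0\}$. The projection onto a closed convex set $C$ is $\Pi_C$, and $\mathbf 1_J$ is the indicator vector of an index set $J$. Put
\[
S:=\{\x\mid\|\x\|_0\le s\},\qquad S_R:=\{\x\in S\mid\|\x\|\le R\},\qquad
\Omega:=\{\x\mid g(\x)\le0,~h(\x)=0\},
\]
and let $f_R^*$ be the infimum of $f$ over $\Omega\cap S_R$. This is the optimal value of \eqref{Pro1} whenever some optimal solution has norm at most $R$. The vector $\bxi$ is standard Gaussian in $\R^n$, $\varphi$ is the standard normal density, and logarithms are natural.

Apart from oracle calls, our algorithms do arithmetic, draw random variables, and solve explicit linear and convex quadratic programs of polynomial size. We count each such program as polynomial time and disregard finite precision. The bit model for affine data is discussed after Theorem \ref{th-ptas}.

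\subsection{Probabilistic tools}

\begin{lemma}\label{le-tools}
The following statements hold.
\begin{itemize}
\item[(1)] If $Z$ is a sum of independent Bernoulli variables and $\E Z\le r$ for an integer $r$, then $\PP(Z\le r)\ge1/2$.
\item[(2)] If $F$ is $L$-Lipschitz, then $\E\left(F(\x+\sigma\bxi)-F^\sigma(\x)\right)^+\le\sigma L/2$.
\item[(3)] If $B$ is Bernoulli with mean $z\in(0,1)$, then $\log\E e^{t(B-z)}\le t^2/(4\log(1/z))$ for all $t\in\R$.
\item[(4)] If $A=-A$ is a Borel set, then $\PP(\sigma\bxi\in\y+A)\ge e^{-\|\y\|^2/(2\sigma^2)}\PP(\sigma\bxi\in A)$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) If $\E Z=r$, then $r$ is a median of $Z$ \cite{jogdeo}. Otherwise, add independent Bernoulli variables to raise the mean to $r$.

(2) By the Gaussian Poincar\'e inequality, $F(\x+\sigma\bxi)$ has variance at most $\sigma^2L^2$. The mean of the positive part of a centered variable is at most half its standard deviation.

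(3) For $z\ge1/2$, Hoeffding's bound $t^2/8$ suffices. For $z<1/2$, the Kearns--Saul inequality \cite{kearns,berend} states that
\[
\log\E e^{t(B-z)}\le\frac{(1-2z)t^2}{4\log((1-z)/z)}.
\]
By convexity, $-\log(1-z)\le2z\log2\le2z\log(1/z)$. Hence $\log((1-z)/z)\ge(1-2z)\log(1/z)$.

(4) Average the Gaussian density at $\y+\ba$ and $\y-\ba$, use $\cosh\ge1$, and integrate over $\ba\in A$.
\end{proof}

\section{A spread relaxation of the cardinality constraint}\label{Section3}

\subsection{Spread constraints and their multipliers}

A \emph{weight} is an even convex function $w:\R\to[1,\infty)$. It is nondecreasing on $[0,\infty)$. The \emph{cost} of a vector $\y$ is
\[
W(\y):=\prod_{i\in\Gamma(\y)}w(y_i).
\]
Fix a weight $w$ and a mesh $0<\eta\le R$, and let $V:=\{v\in\eta\mathbb Z\mid0<|v|\le R\}$. In the next definition, $q_{iv}$ is the probability that coordinate $i$ takes the value $v$, and $T$ is the set of exempted coordinates.

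\begin{definition}\label{def-Q}
For $T\subseteq\{1,\dots,n\}$ with $|T|\le s$, let $Q_T$ be the polytope of all $\q=(q_{iv})_{i\le n,\,v\in V}\ge0$ that satisfy the budget constraints
\begin{equation}\label{budget}
\sum_{i=1}^n\sum_{v\in V}v^2q_{iv}\le R^2,\qquad
\sum_{i\notin T}\sum_{v\in V}q_{iv}\le s-|T|,\qquad
\sum_{v\in V}q_{iv}\le1\quad(i\in T),
\end{equation}
and the spread constraints
\begin{equation}\label{spread}
\sum_{v\in V}w(v)q_{iv}\le1\quad(i\notin T).
\end{equation}
Define $x_i(\q):=\sum_vvq_{iv}$, $z_i(\q):=\sum_vq_{iv}$ and $C_T:=\{\x(\q)\mid\q\in Q_T\}$.
\end{definition}

Since $w\ge1$, we have $z_i(\q)\le1$ for every $i$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
x_i(\q)^2\le z_i(\q)\sum_{v\in V}v^2q_{iv}.
\end{equation}
So $C_T$ is a polytope that contains $0$ and lies in the ball of radius $R$. It need not contain a given sparse vector, because of \eqref{spread}. The next lemma shows that the multipliers then carry information about the support of that vector.

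\begin{lemma}\label{le-branch}
For $\bd\in\R^n$, let $\nu_i\ge0$ $(i\notin T)$ be the multipliers of \eqref{spread} in an optimal dual solution of the linear program
\begin{equation}\label{LP}
\val(T,\bd):=\min_{\q\in Q_T}\langle\bd,\x(\q)\rangle.
\end{equation}
If $\y\in S_R\cap\eta\mathbb Z^n$ satisfies $T\subseteq\Gamma(\y)$ and $\langle\bd,\y\rangle<\val(T,\bd)$, then
\begin{equation}\label{hit}
\sum_{i\in\Gamma(\y)\setminus T}\nu_iw(y_i)>\sum_{i\notin T}\nu_i.
\end{equation}
In particular, $\nu\ne0$ and $T\ne\Gamma(\y)$.
\end{lemma}

\begin{proof}
Problem \eqref{LP} is feasible and bounded. By strong duality, every $\q\ge0$ that satisfies \eqref{budget} also satisfies
\[
\val(T,\bd)\le\langle\bd,\x(\q)\rangle+\sum_{i\notin T}\nu_i\Big(\sum_{v\in V}w(v)q_{iv}-1\Big).
\]
Take $q_{iv}=1$ if $y_i=v$, and $q_{iv}=0$ otherwise. Then $\x(\q)=\y$, and \eqref{budget} holds because $\y\in S_R$ and $T\subseteq\Gamma(\y)$. Substituting gives \eqref{hit}.
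\end{proof}

\subsection{Rounding guarantee}

\begin{definition}\label{def-round}
Let $\q\in Q_T$, $\x=\x(\q)$ and $z_i=z_i(\q)$. The rounding of $\q$ is the random vector $\X$ with
\[
X_i=x_i\quad(i\in T),\qquad X_i=u_iB_i\quad(i\notin T).
\]
Here the $B_i$ are independent Bernoulli variables with means $z_i$, and $u_i=x_i/z_i$, with $u_i=0$ if $z_i=0$.
\end{definition}

Clearly $\E\X=\x$. Jensen's inequality and \eqref{spread} give
\begin{equation}\label{rare}
z_iw(u_i)\le1\quad(i\notin T).
\end{equation}

\begin{lemma}\label{le-sparse}
For every weight, $\PP(\X\in S_{3R})\ge7/18$.
\end{lemma}

\begin{proof}
By \eqref{budget} and Lemma \ref{le-tools}(1), $\PP(\X\in S)\ge1/2$. By \eqref{budget} and \eqref{cs}, $\E\|\X\|^2\le R^2$, and so $\PP(\|\X\|>3R)\le1/9$.
\end{proof}

We use two weights. The function $\psi(t):=t/\varphi(t)=\sqrt{2\pi}\,te^{t^2/2}$ is increasing and convex on $[0,\infty)$. For $\sigma>0$, set
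\[
w_1(v):=\max\{1,\psi(|v|/\sigma)\},\qquad w_2(v):=e^{v^2/(2\sigma^2)}.
\]
We have $w_1(v)\le(1+2\pi v^2/\sigma^2)^{1/2}w_2(v)$. By the arithmetic--geometric mean inequality, the corresponding costs of any $\y\in S_R$ satisfy
\begin{equation}\label{cost}
W_1(\y)\le\mathcal N:=\Big(1+\frac{2\pi R^2}{s\sigma^2}\Big)^{s/2}e^{R^2/(2\sigma^2)}\le e^{4R^2/\sigma^2},
\qquad W_2(\y)\le e^{R^2/(2\sigma^2)}.
\end{equation}

\begin{lemma}\label{le-round}
Let $\X$ be the rounding of $\q\in Q_T$, and let $\x=\x(\q)$.
\begin{itemize}
\item[(1)] If $w=w_1$, then $\E\Phi(\X)\le\E\Phi(\x+\sigma\bxi)$ for every convex Lipschitz function $\Phi$.
\item[(2)] If $w=w_2$, then $\PP(\langle\ba,\X-\x\rangle>t\|\ba\|)\le e^{-t^2/(2\sigma^2)}$ for all $\ba\in\R^n$ and $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
By scaling, assume $\sigma=1$. We have $X_i=x_i$ unless $i\notin T$ and $0<z_i<1$. Fix such an index and drop the subscript from $z_i$, $u_i$ and $B_i$.

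(1) Let $\zeta$ be standard normal and choose $t$ with $\PP(\zeta>t)=z$. We claim that
\[
|u|\le c:=\frac{\varphi(t)}{z(1-z)}.
\]
By \eqref{rare}, $\psi(|u|)\le1/z$. If $z\le1/2$, then $r:=\varphi(t)/z=\E[\zeta\mid\zeta>t]\ge t\ge0$. Hence $\psi(r)\ge r/\varphi(t)=1/z$, and so $|u|\le r\le c$. If $z>1/2$, then $t<0$ and
\[
|u|\le\frac{\varphi(u)}z\le2\varphi(0)=\E[\zeta\mid\zeta>0]\le\E[\zeta\mid\zeta>-t]=\frac{\varphi(t)}{1-z}\le c.
\]
This proves the claim.

Realize $B$ as the indicator of $\{\zeta>t\}$, so that $\E[\zeta\mid B]=c(B-z)$. With an independent standard normal $\zeta'$, put
\[
\xi_i:=(u/c)\,\zeta+\sqrt{1-u^2/c^2}\,\zeta'.
\]
Then $\xi_i$ is standard normal and $\E[\xi_i\mid B]=u(B-z)=X_i-x_i$. Do this independently for all such indices, and use fresh independent standard normal variables for the other coordinates. Then $\X$ is the conditional expectation of $\x+\bxi$ given all the $B_i$. Jensen's inequality gives (1).

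(2) Now \eqref{rare} reads $u^2\le2\log(1/z)$. By Lemma \ref{le-tools}(3), $\E e^{\lambda(X_i-x_i)}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. Independence and the Chernoff bound give (2).
\end{proof}

\section{Global bounds for the multiplier branching method}\label{Section4}

\subsection{Multiplier branching method}

Algorithm \ref{MBM} is applied to a function $H$, which will be either the objective or its smoothing.

\begin{ass}\label{ass-oracle}
The function $H:\R^n\to\R$ is convex and $L$-Lipschitz, with $L>0$. At a query point $\x$, an oracle returns a random vector $\bd$ such that, conditionally on the past, $\E\bd\in\partial H(\x)$ and $\E\|\bd\|^2\le L^2$.
\end{ass}

\begin{algorithm}[ht]
\caption{Multiplier branching method (MBM), one run}\label{MBM}
\KwIn{$H$, $s$, $R$, a weight $w$ and a tolerance $0<\delta\le LR$.}
Set $\eta=\delta/(2sL)$, $K=\lceil(12(s+1)LR/\delta)^2\rceil$, $\alpha=R/(L\sqrt K)$ and $T=\emptyset$.

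\While{not stopped}{
(\textit{Step 1}) Set $\x^1=0$. For $k=1,\dots,K$, call the oracle at $\x^k$ to get $\bd^k$, and set
\[
\x^{k+1}=\Pi_{C_T}(\x^k-\alpha\bd^k).
\]
Let $\bar\x=\frac1K\sum_{k=1}^K\x^k$ and $\bar\bd=\frac1K\sum_{k=1}^K\bd^k$.

(\textit{Step 2}) Find $\q\in Q_T$ with $\x(\q)=\bar\x$ and draw its rounding $\X$. If $\X\in S_{3R}$, add it to the output list.

(\textit{Step 3}) Compute the multipliers $\nu$ of \eqref{LP} for $\bd=\bar\bd$. If $|T|=s$ or $\nu=0$, stop. Otherwise draw $i\notin T$ with probability $\nu_i/\sum_{j\notin T}\nu_j$ and add it to $T$.
}
\KwOut{A list of at most $s+1$ points of $S_{3R}$.}
\end{algorithm}

We call one pass through Steps 1--3 a \emph{stage}. A run has at most $s+1$ stages, and $|V|\le4sLR/\delta$. Hence it takes time $\poly(n,LR/\delta)$.

\begin{theorem}\label{th-run}
Suppose that Assumption \ref{ass-oracle} holds, and let $\y\in S_R$. With probability at least $1/(2W(\y))$, some stage of one run of MBM satisfies
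\begin{equation}\label{good}
H(\bar\x)\le H(\y)+\delta.
\end{equation}
\end{theorem}

\begin{proof}
Round the entries of $\y$ toward zero to get $\y'\in S_R\cap\eta\mathbb Z^n$. Then $W(\y')\le W(\y)$ and $H(\y')\le H(\y)+\delta/2$. Call a stage \emph{successful} if $H(\bar\x)\le H(\y')+\delta/2$. A successful stage satisfies \eqref{good}.

Consider one stage, and condition on everything before it. Since $\Pi_{C_T}$ is nonexpansive, every $\bu\in C_T$ satisfies
\[
\|\x^{k+1}-\bu\|^2\le\|\x^k-\bu\|^2-2\alpha\langle\bd^k,\x^k-\bu\rangle+\alpha^2\|\bd^k\|^2.
\]
Summing over $k$ and using $\|\bu\|\le R$, we get
\[
\frac1K\sum_{k=1}^K\langle\bd^k,\x^k-\bu\rangle\le\Delta_1:=\frac{R^2}{2\alpha K}+\frac\alpha{2K}\sum_{k=1}^K\|\bd^k\|^2.
\]
Let $\hat\bd^k\in\partial H(\x^k)$ be the conditional mean of $\bd^k$, and put $\Delta_2:=\frac1K\sum_k\langle\hat\bd^k-\bd^k,\x^k-\y'\rangle$. By convexity,
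\[
H(\bar\x)-H(\y')\le\frac1K\sum_{k=1}^K\langle\hat\bd^k,\x^k-\y'\rangle
\le\langle\bar\bd,\bu-\y'\rangle+\Delta_1+\Delta_2.
\]
This holds for all $\bu\in C_T$ at once. Minimizing over $\bu$ gives
\begin{equation}\label{cert}
H(\bar\x)-H(\y')\le\val(T,\bar\bd)-\langle\bar\bd,\y'\rangle+\Delta,\qquad\Delta:=\Delta_1+|\Delta_2|.
\end{equation}
We have $\E\Delta_1\le LR/\sqrt K$. The terms of $\Delta_2$ are martingale differences and $\|\x^k-\y'\|\le2R$, so $\E\Delta_2^2\le4L^2R^2/K$. Thus $\E\Delta\le3LR/\sqrt K\le\delta/(4(s+1))$, and Markov's inequality yields
\begin{equation}\label{beta}
\PP(\Delta>\delta/2)\le\beta:=\frac1{2(s+1)}.
\end{equation}

For $T\subseteq\Gamma(\y')$, put $r:=|\Gamma(\y')\setminus T|$ and $W_T:=\prod_{i\in\Gamma(\y')\setminus T}w(y_i')\ge1$. We prove the following claim by induction on $r$: given any history that starts a stage with the set $T$, this stage or a later one is successful with probability at least $(1-\beta)^{r+1}/W_T$.

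Condition further on an outcome of Step 1 with $\Delta\le\delta/2$. By \eqref{beta}, it suffices to show that the conditional probability of success is at least $(1-\beta)^r/W_T$. This is clear if the current stage is successful. Otherwise \eqref{cert} gives $\langle\bar\bd,\y'\rangle<\val(T,\bar\bd)$, and Lemma \ref{le-branch} applies. It gives $r\ge1$, which settles the case $r=0$. It also gives $\nu\ne0$ and $|T|<s$, so the run continues. By the induction hypothesis and \eqref{hit}, the conditional probability of success is at least
\[
\sum_{i\in\Gamma(\y')\setminus T}\frac{\nu_i}{\sum_{j\notin T}\nu_j}\cdot\frac{(1-\beta)^r\,w(y_i')}{W_T}\ge\frac{(1-\beta)^r}{W_T}.
\]
This proves the claim. Take $T=\emptyset$ and use $(1-\beta)^{s+1}\ge1/2$ to finish the proof.
\end{proof}

\subsection{Convex objective functions}

We can now prove the main result.

\begin{theorem}\label{th-main}
Let $F$ satisfy Assumption \ref{ass-oracle}, let $0<\sigma\le R$, and let $\mathcal N\le e^{4R^2/\sigma^2}$ be as in \eqref{cost}. Run MBM with $H=F^\sigma$, $w=w_1$ and $\delta=\sigma L$. With probability at least $1/(16\mathcal N)$, the output list contains a point $\x\in S_{3R}$ with
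\begin{equation}\label{main}
F(\x)\le\min_{\y\in S_R}F^\sigma(\y)+3\sigma L.
\end{equation}
Consequently, if values of $F$ are available, the best point from $\lceil32\mathcal N\rceil$ independent runs satisfies \eqref{main} with probability at least $3/4$. This takes $O(s^3(R/\sigma)^2\mathcal N)$ oracle calls and time $\mathcal N\cdot\poly(n,R/\sigma)$.
\end{theorem}

\begin{proof}
The function $F^\sigma$ is convex and $L$-Lipschitz. Calling the oracle of $F$ at $\x+\sigma\bxi$, with a fresh $\bxi$, gives an oracle for $F^\sigma$ at $\x$; to see this, take expectations in the subgradient inequality. So $F^\sigma$ satisfies Assumption \ref{ass-oracle}.

Let $\y$ minimize $F^\sigma$ over $S_R$. By Theorem \ref{th-run} and \eqref{cost}, with probability at least $1/(2\mathcal N)$ some stage has $F^\sigma(\bar\x)\le F^\sigma(\y)+\sigma L$. Condition on the history up to the end of Step 1 of the first such stage. Apply Lemma \ref{le-round}(1) to $\Phi=(F-F^\sigma(\bar\x))^+$, and then Lemma \ref{le-tools}(2). This gives
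\[
\E\left(F(\X)-F^\sigma(\bar\x)\right)^+\le\E\left(F(\bar\x+\sigma\bxi)-F^\sigma(\bar\x)\right)^+\le\sigma L/2.
\]
Hence $F(\X)>F^\sigma(\bar\x)+2\sigma L$ with probability at most $1/4$. By Lemma \ref{le-sparse}, $\X$ is listed and satisfies \eqref{main} with conditional probability at least $7/18-1/4>1/8$. This proves the first assertion. All $\lceil32\mathcal N\rceil$ runs fail with probability at most $e^{-2}<1/4$, and each run makes at most $(s+1)(K+1)$ calls, including the evaluations of $F$.
\end{proof}

The number of oracle calls does not depend on $n$. By \eqref{cost}, its logarithm is at most $(1+o(1))R^2/(2\sigma^2)$ as $R^2/(s\sigma^2)\to\infty$, uniformly in $s$.

To turn \eqref{main} into a bound on the optimality gap, one needs to control $F^\sigma-F$ at a single optimal point. In general this difference can be of order $\sigma L\sqrt n$. For many penalty functions it is much smaller.

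\begin{corollary}\label{cor-sum}
Let $F(\x)=\sum_j\phi_j(A_j\x)$ be a finite sum, where each $\phi_j$ is convex, $1$-Lipschitz and given by a first-order oracle. Let $\Lambda:=\sum_j\|A_j\|_{\mathrm F}>0$ be the sum of the Frobenius norms. For $\epsilon\in(0,1]$, one can find in time $2^{O(1/\epsilon^2)}$ times a polynomial, with probability at least $3/4$, a point $\x\in S_{3R}$ with
\[
F(\x)\le\min_{\y\in S_R}F(\y)+\epsilon\Lambda R.
\]
If $f$, $g$ and $h$ are affine, this applies to $F_\tau$ with $\Lambda=\Lambda_\tau:=\|\nabla f\|+\tau\sum_i\|\nabla g_i\|+\tau\sum_j\|\nabla h_j\|$.
\end{corollary}

\begin{proof}
The function $F$ is $\Lambda$-Lipschitz, and $F^\sigma-F\le\sigma\sum_j\E\|A_j\bxi\|\le\sigma\Lambda$. Apply Theorem \ref{th-main} with $L=\Lambda$ and $\sigma=\epsilon R/4$.
\end{proof}

The corollary also covers the hinge, logistic and least absolute deviation losses, as well as penalized second-order cone constraints.

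\subsection{Linear constraints}

For a maximum of affine functions, the weight $w_2$ gives an explicit exponent.

\begin{theorem}\label{th-ptas}
Let $F(\x)=\max_{1\le j\le M}\{\langle\ba_j,\x\rangle-b_j\}$ with $\|\ba_j\|\le L$ for all $j$, and let $\epsilon\in(0,1]$. In time
\[
(5M)^{1/\epsilon^2}\cdot\poly(n,M,1/\epsilon)
\]
one can find, with probability at least $3/4$, a point $\x\in S_{3R}$ with
\begin{equation}\label{ptas}
F(\x)\le\min_{\y\in S_R}F(\y)+\epsilon LR.
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
\sigma:=\frac{\epsilon R}{\sqrt{2\log(5M)}},\qquad t:=\sigma\sqrt{2\log(4M)},\qquad\delta:=L(\epsilon R-t).
\]
Since $1-\sqrt a\ge(1-a)/2$ for $a\in[0,1]$, we have $\epsilon LR/(10\log(5M))\le\delta\le LR$. So one run of MBM with $H=F$ and $w=w_2$ takes polynomial time.

Let $\y$ minimize $F$ over $S_R$. By \eqref{cost}, $W_2(\y)\le(5M)^{1/\epsilon^2}$. By Theorem \ref{th-run}, with probability at least $\frac12(5M)^{-1/\epsilon^2}$ some stage has $F(\bar\x)\le F(\y)+\delta$. Condition on the history up to the end of Step 1 of the first such stage. Lemma \ref{le-round}(2) gives
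\[
\PP\Big(\max_j\langle\ba_j,\X-\bar\x\rangle>Lt\Big)\le Me^{-t^2/(2\sigma^2)}=\frac14.
\]
Outside this event, $F(\X)\le F(\y)+\delta+Lt=F(\y)+\epsilon LR$. By Lemma \ref{le-sparse}, one run lists a point satisfying \eqref{ptas} with probability at least $\frac1{16}(5M)^{-1/\epsilon^2}$. Return the best point from $\lceil32(5M)^{1/\epsilon^2}\rceil$ runs.
\end{proof}

For rational data, the scheme can be implemented in the bit model. Replace Step 1 by an exact solution of the linear program $\min_{\q\in Q_T}F(\x(\q))$. Its dual solution gives $\bar\bd\in\partial F(\bar\x)$ with $\langle\bar\bd,\bar\x\rangle=\val(T,\bar\bd)$, so \eqref{cert} holds with $\Delta=0$. Decrease $\eta$ slightly to a rational number, and round each $w(v)$, $v\in V$, up to a rational number within a factor $1+1/s$. This preserves \eqref{rare} and multiplies the cost $W$ by at most $e$.

We now return to problem \eqref{Pro1}.

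\begin{corollary}\label{cor-lp}
Let $f$, $g$ and $h$ be affine, let $M:=m+2p+1$, and let $\epsilon\in(0,1]$. Each of the following points $\x\in S_{3R}$ can be found with probability at least $3/4$ in the stated time, up to a polynomial factor. In (2) and (3), the functions $f,g_i,h_j$ are scaled to have gradients of norm at most one.
\begin{itemize}
\item[(1)] In time $(5M)^{1/\epsilon^2}$, a point with $G_\tau(\x)\le\min_{S_R}G_\tau+\epsilon LR$, where $L$ is the least Lipschitz constant of $G_\tau$.
\item[(2)] If $\Omega\cap S_R\ne\emptyset$, in time $(5M)^{1/\epsilon^2}$, a point with
\[
f(\x)\le f_R^*+2\epsilon R,\qquad\|g^+(\x)\|_\infty\le\epsilon R,\qquad\|h(\x)\|_\infty\le\epsilon R.
\]
\item[(3)] Let $p=0$, let $\x^*$ minimize $f$ over $\Omega\cap S_R$, and let $\gamma\in(0,1]$ be given. Suppose that there exists $\hat\x\in S_R$ with
\begin{equation}\label{mf}
|\Gamma(\hat\x)\cup\Gamma(\x^*)|\le s,\qquad g_i(\hat\x)\le-\gamma R\quad(i=1,\dots,m).
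\end{equation}
Then, in time $(5M)^{1/(\epsilon\gamma)^2}\poly(1/\gamma)$, a feasible point of \eqref{Pro1} with $f(\x)\le f_R^*+4\epsilon R$.
\end{itemize}
\end{corollary}

\begin{proof}
(1) The function $G_\tau$ is the maximum of the $M$ affine functions $f$, $f+\tau g_i$ and $f\pm\tau h_j$. The least Lipschitz constant of such a maximum is the largest norm of their gradients, as one sees by moving to infinity along the longest gradient. Apply Theorem \ref{th-ptas}.

(2) Since $|f_R^*-f(0)|\le R$, one of the numbers $\rho=f(0)-R+k\epsilon R$, $0\le k\le\lceil2/\epsilon\rceil$, lies in $[f_R^*,f_R^*+\epsilon R]$. For each of them, apply Theorem \ref{th-ptas} with $L=1$ to the maximum of $f-\rho$, the $g_i$ and the $\pm h_j$. For the right value of $\rho$, the minimum of this function over $S_R$ is at most zero. Among the outputs whose violations are at most $\epsilon R$, return one with the least value of $f$.

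(3) The point $\y=(1-\epsilon)\x^*+\epsilon\hat\x$ lies in $S_R$. It satisfies $g_i(\y)+\epsilon\gamma R\le0$ and $f(\y)\le f_R^*+2\epsilon R$. Apply (2), with accuracy $\epsilon\gamma$, to the constraints $g_i+\epsilon\gamma R\le0$.
\end{proof}

Condition \eqref{mf} is a quantitative form of the constraint qualification CC-MFCQ of \cite{pan}. That qualification provides a direction $\bd$ with $|\Gamma(\bd)\cup\Gamma(\x^*)|\le s$ along which all active constraints strictly decrease. If $\|\x^*\|<R$, then $\hat\x=\x^*+t\bd$ satisfies \eqref{mf} for small $t>0$ and some $\gamma>0$. The algorithm does not need to know $\hat\x$.

\begin{example}
Let $\ba_1,\dots,\ba_M$ be unit vectors. Suppose that some $s$-sparse unit vector $\y$ has $\langle\ba_j,\y\rangle\ge\gamma>0$ for all $j$. Apply Theorem \ref{th-ptas} to $\max_j\langle-\ba_j,\x\rangle$ with $\epsilon=\gamma/2$. It finds $\x\in S_3$ with $\langle\ba_j,\x\rangle\ge\gamma/2$ for all $j$, in time $(5M)^{4/\gamma^2}$ times a polynomial. Thus a sparse linear separator with any fixed margin can be replaced in polynomial time by a separator that uses no more features, for every $s$.
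\end{example}

\subsection{Nonconvex objectives and constraints}

Convexity is not needed if the data are Lipschitz in a seminorm with small Gaussian mean.

\begin{theorem}\label{th-net}
Let $\|\cdot\|_\star$ be a seminorm on $\R^n$ given by a subgradient oracle. Let $\omega>0$ satisfy $\E\|\bxi\|_\star\le\omega$, and let $\epsilon\in(0,1]$. In time $2^{O(1/\epsilon^2)}\poly(n)$ one can compute a list $\mathcal L\subseteq S_{3R}$ such that, with probability at least $3/4$,
\begin{equation}\label{net}
\min_{\x\in\mathcal L}\|\x-\y\|_\star\le\epsilon\omega R\qquad\text{for all }\y\in S_R.
\end{equation}
On this event, if $f,g_i,h_j$ are $1$-Lipschitz on $S_{3R}$ with respect to $\|\cdot\|_\star$ and $\Omega\cap S_R\ne\emptyset$, then some $\x\in\mathcal L$ satisfies
\[
f(\x)\le f_R^*+\epsilon\omega R,\qquad\|g^+(\x)\|_\infty\le\epsilon\omega R,\qquad\|h(\x)\|_\infty\le\epsilon\omega R.
\]
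\end{theorem}

\begin{proof}
Every subgradient $\ba$ of the seminorm satisfies $|\langle\ba,\cdot\rangle|\le\|\cdot\|_\star$, and therefore $\sqrt{2/\pi}\,\|\ba\|\le\omega$. So the seminorm is $L$-Lipschitz with $L=4\omega/3$. Put $\sigma=\epsilon R/11$. In one trial, draw $\bu$ with the law of $\sigma\bxi$ and make one run as in Theorem \ref{th-main} for $F(\x)=\|\x-\bu\|_\star$.

Fix $\y\in S_R$. By Markov's inequality and Lemma \ref{le-tools}(4),
\[
\PP(\|\bu-\y\|_\star\le2\sigma\omega)\ge\tfrac12e^{-R^2/(2\sigma^2)}.
\]
On this event $F^\sigma(\y)\le3\sigma\omega$. With conditional probability at least $\frac1{16}e^{-4R^2/\sigma^2}$, the run then lists a point $\x$ with $F(\x)\le3\sigma\omega+3\sigma L=7\sigma\omega$. Hence one trial lists a point with $\|\x-\y\|_\star\le9\sigma\omega$ with probability at least $\pi_0:=\frac1{32}e^{-5R^2/\sigma^2}$.

Take a maximal $\sigma$-separated subset of $S_R$ in the Euclidean norm. By comparing volumes, it has at most $(33/\epsilon)^n$ points. After $\lceil(n\log(33/\epsilon)+2)/\pi_0\rceil$ trials, all of them are approximated within $9\sigma\omega$, with probability at least $1-e^{-2}$. Since $9\sigma\omega+\sigma L\le11\sigma\omega$, this proves \eqref{net}. The last assertion follows by taking $\y$ to be a minimizer of $f$ over $\Omega\cap S_R$.
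\end{proof}

For example, suppose that each of $f,g_i,h_j$ has the form $\phi(A\x)$, where $A$ has $r$ rows of norm at most one and $\phi$ is any function that is $1$-Lipschitz in the maximum norm. We may take $\|\x\|_\star=\|A\x\|_\infty$ and $\omega=\sqrt{2\log(2r)}$. Scanning the list then solves \eqref{Pro1} up to $\epsilon R$, in value and in violation, with $(2r)^{O(1/\epsilon^2)}\poly(n)$ operations and evaluations of the data.

\section{Lower bounds}\label{Section5}

In this section, an algorithm may return any point of $S$, with no bound on its norm.

\subsection{Oracle complexity}

The next theorem shows that the leading term $R^2/(2\sigma^2)$ of the exponent in Theorem \ref{th-main} is sharp. It allows exact values and subgradients, and queries at arbitrary points of $\R^n$. As usual, the oracle may return any subgradient.

\begin{theorem}\label{th-oracle}
Let $0<\theta<1/4$, $v\ge2/\theta^2$ and $r:=\lfloor e^{(1-\theta)^2v^2/2}\rfloor$. Let $s>9r$, $n=rs$ and $R=\sigma v\sqrt s$. Suppose that a randomized algorithm makes at most $N$ first-order queries and, for every convex $L$-Lipschitz $F$, returns with probability at least $1/2$ a point $\x\in S$ satisfying \eqref{main}. Then
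\[
N\ge\exp\Big((1-4\theta)\frac{R^2}{2\sigma^2}\Big).
\]
\end{theorem}

\begin{proof}
By scaling, assume $\sigma=1$ and $L=\sqrt n$. For a uniformly random set $Y$ of $s$ indices, define
\[
\J_Y:=\{J\mid|J|=s,~|J\cap Y|\le(1-\theta)s\},\qquad
F_Y(\x):=\max_{J\in\J_Y}\Big(-\sum_{i\notin J}x_i\Big).
\]
This function is convex and $L$-Lipschitz. Put $\y=v\mathbf 1_Y\in S_R$ and $t=(1-\theta)v$. For $J\in\J_Y$, we have $|Y\setminus J|=|J\setminus Y|\ge\theta s$ and
\[
-\sum_{i\notin J}(y_i+\xi_i)\le-(v-t)|J\setminus Y|+\sum_{i\in Y}\xi_i^++\sum_{i=1}^n(\xi_i-t)^+-\sum_{i=1}^n\xi_i.
\]
Now $\E\xi_i^+=\varphi(0)$ and $\E(\xi_i-t)^+\le\varphi(t)\le\varphi(0)/r$. Maximizing over $J$ and taking expectations gives
\[
F_Y^\sigma(\y)\le-\theta^2vs+2\varphi(0)s\le-s.
\]
Since $3L=3\sqrt{rs}<s$, a point satisfying \eqref{main} has $F_Y(\x)<0$. Its support is therefore not contained in any member of $\J_Y$.

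For a query $\x$, let $J_\x$ index its $s$ largest entries, with ties broken by index. This set maximizes $-\sum_{i\notin J}x_i$ over all sets of size $s$. If $J_\x\in\J_Y$, the oracle may return the value $-\sum_{i\notin J_\x}x_i$ and the gradient of this linear form. This default answer does not depend on $Y$.

Fix the random bits of the algorithm and run it with default answers. We obtain at most $N$ sets $J_\x$, and one more set of size $s$ that contains the support of the output. None of them depends on $Y$. If all belong to $\J_Y$, then the run on $F_Y$ is identical to this run, and it fails.

Any fixed $k$ indices lie in $Y$ with probability at most $r^{-k}$. So a fixed set of size $s$ lies outside $\J_Y$ with probability at most $2^sr^{-(1-\theta)s}$. By a union bound and $r\ge\frac12e^{(1-\theta)^2v^2/2}$, success with probability $1/2$ requires
\[
N+1\ge\tfrac12\,2^{-s}r^{(1-\theta)s}\ge\tfrac12\,4^{-s}e^{(1-3\theta)v^2s/2}\ge2e^{(1-4\theta)v^2s/2}.
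\]
The last step uses $\theta v^2/2\ge2/\theta^3>\log16$. Since $v^2s=R^2$, the theorem follows.
\end{proof}

\subsection{Computational complexity}

We use the randomized Gap-ETH \cite{dinur,mr} in its bounded-occurrence form, which follows from the usual form by the linear-size reduction of \cite{py}.

\begin{ass}\label{ass-eth}
There are constants $c>0$, $\delta_0\in(0,1]$ and an integer $D\ge1$ with the following property. Consider 3-CNF formulas with $s$ variables, each of which occurs in at most $D$ clauses. No randomized algorithm with running time $O(2^{cs})$ distinguishes, with probability at least $2/3$, satisfiable formulas from formulas in which every assignment violates at least $\delta_0s$ clauses.
\end{ass}

\begin{theorem}\label{th-eth}
Under Assumption \ref{ass-eth}, there is $c_0>0$ such that no randomized algorithm does any of the following with probability at least $3/4$.
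\begin{itemize}
\item[(1)] For a fixed, sufficiently small $\epsilon>0$, attain \eqref{ptas} for all maxima of $M$ affine functions in time $O((nM)^{c_0/\epsilon^2})$.
\item[(2)] For all affine data and all $\epsilon\in(0,1]$, attain $F_\tau(\x)\le\min_{S_R}F_\tau+\epsilon\Lambda_\tau R$ in time $2^{c_0/\epsilon^2}$ times a polynomial.
\item[(3)] For all affine data, attain $F_\tau(\x)\le\min_{S_R}F_\tau+c_0L_\tau R$ in polynomial time, where $L_\tau$ is the least Lipschitz constant of $F_\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
Given a formula with $s$ variables, use one coordinate for each of the $n=2s$ literals, and set $R=\sqrt s$. Let $I_1,\dots,I_m$ be the clauses together with the $s$ pairs of complementary literals, and put $g_i(\x)=1-\sum_{\ell\in I_i}x_\ell$. With $D'=D+1$, we have $s\le m\le D's$, and each coordinate lies in at most $D'$ sets. If the formula is satisfiable, the indicator vector of the true literals lies in $S_R$ and satisfies $g\le0$.

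Suppose instead that every assignment violates at least $\delta_0s$ clauses, and put $\kappa=\delta_0/D$. We claim that every $\x\in S$ has $g_i(\x)=1$ for at least $\kappa s$ indices $i$. Let $a$ and $b$ count the pairs on which $\x$ has zero and two nonzero entries, respectively. Then $b\le a$, because $\|\x\|_0\le s$. Let $a'$ count the clauses on which $\x$ vanishes. Make a literal true if its entry is the only nonzero entry of its pair, and assign the remaining variables arbitrarily. A violated clause is either counted by $a'$ or contains one of the $b$ variables. Hence $\delta_0s\le a'+Db\le D(a+a')$, which proves the claim.

For (1), we aggregate constraints, in the spirit of birthday repetition \cite{aim}. Let $k=\lfloor\kappa/(4D'\epsilon^2)\rfloor$, which is at least $\kappa/(8D'\epsilon^2)$ for small $\epsilon$. Split $\{1,\dots,m\}$ into $k$ groups of size at most $\lceil m/k\rceil$. Put $u=\lceil\kappa s/k\rceil$ and
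\[
F(\x):=\max\Big\{\sum_{i\in U}g_i(\x)~\Big|~U\text{ lies in one group},~|U|=u\Big\}.
\]
There are $1\le M\le k2^{D's/k+1}$ affine pieces. Each gradient has $\ell_1$ norm at most $3u$ and entries at most $D'$ in magnitude, so we may take $L=\sqrt{3D'u}$. In the satisfiable case, $\min_{S_R}F\le0$. In the other case, the claim and the pigeonhole principle give $F\ge u$ on $S$. Since $u\ge4D'\epsilon^2s$, we have $\epsilon LR<u$. So an algorithm as in (1) distinguishes the two cases. Including the construction of $F$, it takes time
\[
\poly(s)\left(2^{D's/k}+2^{8c_0D'^2s/\kappa}\right),
\]
which is $O(2^{cs})$ when $\epsilon$ and $c_0$ are small.

For (2) and (3), take $f=0$, $p=0$ and $\tau=1$. Then $\min_{S_R}F_\tau=0$ in the satisfiable case, and $F_\tau\ge\kappa s$ on $S$ in the other case. We have $\Lambda_\tau\le\sqrt3D's$, so $\epsilon\Lambda_\tau R<\kappa s$ for $\epsilon=\kappa/(2D'\sqrt s)$. An algorithm as in (2) would thus distinguish the cases in time $2^{4c_0D'^2s/\kappa^2}\poly(s)$. Finally, $F_\tau$ is $D'$-Lipschitz in the $\ell_1$ norm, and so $L_\tau R\le\sqrt2D's$. If $c_0<\kappa/(\sqrt2D')$, an algorithm as in (3) would distinguish the cases in polynomial time. For small $c_0$, both conclusions contradict Assumption \ref{ass-eth}.
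\end{proof}

\section{Conclusion}\label{Section6}

For a convex $L$-Lipschitz objective, the best Gaussian-smoothed value over $s$-sparse vectors of norm at most $R$ can be reached, up to $3\sigma L$, by an $s$-sparse vector in time $e^{O(R^2/\sigma^2)}$ times a polynomial. For affine data, this replaces the error term $L_\tau\|\x^*\|$ of projected subgradient methods by $\epsilon LR$ for the $\ell_\infty$ penalty, and by $\epsilon\Lambda_\tau R$ for the $\ell_1$ penalty. Under Gap-ETH, the exponents of both running times have the optimal order.

The guarantees are additive, equality constraints are met only approximately, and the running times are large for small $\epsilon$. We do not know the best constant in the exponent when $R^2/(s\sigma^2)$ stays bounded. It would also be interesting to find an analogue of multiplier branching for rank constraints.

\end{document}
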